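# L-DIV AC-GNNS AND GRADED MODAL LOGIC: A SHORT PROOF AND A FINITE COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An l-div AC-GNN sorts the neighbors of a node by the lengths of the paths leading from them to the node, and aggregates each sort separately. The main theorem of *Enhancement of GNN's Expressive Power via Reconsidering Modal Logic* says that these networks capture a first-order classifier exactly when it is expressible in l-div graded modal logic. The argument given there uses infinite graphs. We give a short proof in that setting, assuming capture only on countable graphs. The proof applies the compactness theorem once and needs no bisimulations, saturated models or games. We also show that infinite graphs cannot be avoided: read over finite graphs alone, the theorem is false for every $l\ge2$. On finite undirected graphs it remains true for classifiers with two variables and counting quantifiers.

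## 1 INTRODUCTION

Aggregate-combine graph neural networks (AC-GNNs) compute a node's feature from the features of its neighbors. Barceló et al. (2020) proved that the first-order classifiers they capture are those of graded modal logic. The paper named in the abstract, cited below as [S], divides neighbors into types and states the corresponding characterization as its Theorem 5.1.

That statement has two readings. The definition of capture in [S] refers to all graphs. Its preliminaries treat finite graphs, while its proof passes to $\omega$-saturated models, which are in general infinite. We settle both readings.

Two routes to characterizations of this kind are known.

(1) De Rijke (2000), following van Benthem (1983), uses compactness, passes to saturated extensions, and constructs a graded bisimulation between them. Appendix D.4 of [S] takes this route, then relates bisimulation to color refinement and color refinement to networks.

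(2) Otto (2019) unravels graphs into trees and uses locality and Ehrenfeucht–Fraïssé games. This also works on finite graphs, and underlies both Barceló et al. (2020) and the account in the survey of Kuusisto & Lutz (2026). It does not apply here, because unravelling destroys the paths that define the types.

Cuenca Grau et al. (2026) and Luo & Virtema (2026) obtain related characterizations by assuming that aggregators count only up to a fixed bound. We put no restriction on aggregators.

The contributions of this paper are as follows.

(1) We prove the characterization directly when infinite graphs are admitted (Theorem 4.1). De Rijke's argument is the closest one, and we keep its idea of finding a model in which modal equivalence controls neighbor counts. We replace the saturation and bisimulation machinery by one axiom scheme for Skolem functions, which is satisfied by listing neighbors greedily. The resulting model is countable, so neighbor counts agree exactly and the network can be evaluated at once.

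(2) We refute the finite reading for every $l\ge2$ (Theorem 5.1). It is well known that networks can compare two counts (see Kuusisto & Lutz, 2026, Section 4.2). Hauke & Wałęga (2026) and Funk & Kojelis (2026) used counting to recognize a first-order property, linear order, outside two-variable counting logic. Their networks need a global readout. Our example applies the same principle locally, through triangles.

(3) We prove the finite reading for two-variable classifiers on undirected graphs (Theorem 5.2).

The proofs are in Appendix A and use no result of [S].

## 2 CLASSIFICATION OF A NODE'S NEIGHBORS

A *graph* consists of a nonempty set $V$, an irreflexive relation $E$ on $V$, and colors $\mathrm{Col}_1,\dots,\mathrm{Col}_d\subseteq V$. It is *undirected* if $E$ is symmetric. "Countable" includes finite. The *neighbors* of $v$ form the set $N(v)=\{u:E(u,v)\}$. Fix $l\ge2$.

**Definition 2.1** (Type). *The type of $u\in N(v)$ is $\tau=(i_2,\dots,i_l)\in\{0,1\}^{l-1}$, where $i_t=1$ exactly when a directed path of length $t$ leads from $u$ to $v$. The neighbors of type $\tau$ form the set $N_\tau(v)$.*

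In [S], types are defined by paths but computed from powers of the adjacency matrix, which count walks. All our results hold under either convention. Two facts are immediate.

- **(F1)** A first-order formula $E_\tau(u,v)$ expresses $u\in N_\tau(v)$.
- **(F2)** The set $N_\tau(v)$ is unchanged by taking the disjoint union with another graph.

## 3 L-DIV GRADED MODAL LOGIC

A *logical classifier* is a first-order formula $\varphi(x)$ over $E$, the colors and equality. Counting quantifiers $\exists^{\ge m}$ and the relations $E_\tau$ may be used as abbreviations.

**Definition 3.1** (Modal formula). *The formulas of l-div graded modal logic, called modal formulas below, are*

$$\psi::=\top\mid \mathrm{Col}_j\mid\neg\psi\mid\psi\wedge\psi\mid\Diamond_\tau^{\ge m}\psi\qquad(m\ge1).$$

*The last formula holds at $v$ when at least $m$ members of $N_\tau(v)$ satisfy $\psi$. We call $m$ a grade.*

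By (F1), modal formulas are logical classifiers. Enumerate them as $\psi_1,\psi_2,\dots$.

**Definition 3.2** (Pattern). *The $k$-pattern of a node is the conjunction, over $j\le k$, of whichever of $\psi_j$ and $\neg\psi_j$ holds there. Write $u\equiv_k v$ if $u$ and $v$ have the same $k$-pattern, and $u\equiv v$ if this holds for all $k$.*

There are at most $2^k$ such patterns, each is a modal formula, and $x\equiv_k y$ is a first-order condition.

The only outside result we use is the compactness theorem in its countable form, which includes the Löwenheim–Skolem theorem.

**Proposition 1** (see Chang & Keisler, 1990). *If every finite subset of a first-order theory in a countable language has a model, then the theory has a countable model.*

## 4 L-DIV AC-GNNS AND THEIR LOGIC

An *l-div AC-GNN*, or *network*, starts from the color vectors $h_v^{(0)}\in\{0,1\}^d$ and runs finitely many layers

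$$h_v^{(i)}=\mathrm{COMBINE}^{(i)}\Big(h_v^{(i-1)},\ \big(\mathrm{AGGREGATE}^{(i)}\{\!\{h_u^{(i-1)}:u\in N_\tau(v)\}\!\}\big)_\tau\Big).\tag{1}$$

Its output at $v$ is a Boolean function of the last feature. All these functions are arbitrary. On an infinite graph, the multiplicities in a multiset are cardinals.

On finite graphs, we call a network *simple* if its layers have the form

$$h_v^{(i)}=\sigma\Big(h_v^{(i-1)}W^i+\sum_\tau\sum_{u\in N_\tau(v)}h_u^{(i-1)}W^i_\tau+C^i\Big),\qquad\sigma(t)=\min(\max(0,t),1).\tag{2}$$

**Definition 4.1** (Capture). *A network captures $\varphi$ on a class of graphs if, in each graph of the class, it accepts exactly the nodes satisfying $\varphi$.*

**Theorem 4.1.** *For a logical classifier $\varphi$, the following are equivalent.*

*(a) On all graphs, $\varphi$ is equivalent to a formula of l-div graded modal logic.*

*(b) Some l-div AC-GNN captures $\varphi$ on all graphs.*

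*(c) Some l-div AC-GNN captures $\varphi$ on all countable graphs.*

*The same holds with undirected graphs throughout.*

## 5 LOGICAL EXPRESSIVE POWER ON FINITE GRAPHS

On finite graphs, every modal formula is captured by a simple network (Appendix A.1). The converse fails. Let Red be a color, and put

$$P:=\mathrm{Red}(y)\wedge E(y,z)\wedge E(z,x),$$

$$\varphi_0(x):=\big(\forall z\,\neg\exists^{\ge2}y\,P\big)\ \wedge\ \big(\forall y\,\neg\exists^{\ge2}z\,P\big)\ \wedge\ \forall y\,\forall z\,\big(P\to E(y,x)\big).\tag{3}$$

**Theorem 5.1.** *For every $l\ge2$, a simple three-layer l-div AC-GNN captures $\varphi_0$ on all finite graphs. No formula of l-div graded modal logic is equivalent to $\varphi_0$, even on finite undirected graphs.*

Formula (3) says that a certain map is a bijection. On a finite graph, the network can test this by comparing two counts. Thus "countable" cannot be replaced by "finite" in Theorem 4.1(c), and the finite reading of the theorem of [S] is false.

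Formula (3) has three variables, and on undirected graphs this is optimal. Following [S], let l-div $FOC_2$ consist of the formulas that use only two variables, with counting quantifiers and the relations $E_\tau$ allowed.

**Theorem 5.2.** *On finite undirected graphs, a classifier in l-div $FOC_2$ is captured by an l-div AC-GNN if and only if it is equivalent to a formula of l-div graded modal logic.*

We leave open whether Theorem 5.2 extends to finite directed graphs.

## REFERENCES

[S] *Enhancement of GNN's Expressive Power via Reconsidering Modal Logic.* Manuscript.

P. Barceló, E. V. Kostylev, M. Monet, J. Pérez, J. Reutter and J.-P. Silva. The logical expressiveness of graph neural networks. *ICLR*, 2020.

J. van Benthem. *Modal Logic and Classical Logic.* Bibliopolis, 1983.

C. C. Chang and H. J. Keisler. *Model Theory*, 3rd edition. North-Holland, 1990.

B. Cuenca Grau, E. Feng and P. A. Wałęga. The correspondence between bounded graph neural networks and fragments of first-order logic. *AAAI*, 2026. arXiv:2505.08021.

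M. Funk and D. Kojelis. Towards understanding the expressive power of GNNs with global readout. arXiv:2604.22870, 2026.

S. P. Hauke and P. A. Wałęga. Aggregate-combine-readout GNNs can express logical classifiers beyond the logic $C^2$. *AAAI*, 2026. Preprint: arXiv:2508.06091.

A. Kuusisto and C. Lutz. Where modal logic meets machine learning: graph neural networks. arXiv:2612.02011, 2026.

H. Luo and J. Virtema. Unifying approach to uniform expressivity of graph neural networks. arXiv:2602.18409, 2026.

M. Otto. Graded modal logic and counting bisimulation. arXiv:1910.00039, 2019, revised 2026.

M. de Rijke. A note on graded modal logic. *Studia Logica* 64:271–283, 2000.

## A PROOFS

### A.1 PROOF OF THE CHARACTERIZATION (THEOREM 4.1)

**(a) ⇒ (b).** This is the construction of Barceló et al. (2020). List the subformulas so that each comes after its own subformulas. Each layer keeps the existing coordinates and appends the truth value $[\theta]\in\{0,1\}$ of the next subformula $\theta$. The cases of $\top$ and colors are immediate. For the others, use

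$$[\neg\alpha]=\sigma(1-[\alpha]),\qquad[\alpha\wedge\beta]=\sigma([\alpha]+[\beta]-1),$$

$$[\Diamond^{\ge m}_\tau\alpha](v)=\sigma\Big(\sum_{u\in N_\tau(v)}[\alpha](u)-m+1\Big).$$

Capping the sums at the largest grade changes none of these values and gives an aggregator that is defined on infinite multisets. On finite graphs no cap is needed, and the network is simple.

**(b) ⇒ (c)** is trivial.

**(c) ⇒ (a).** Let a network capture $\varphi$ on countable graphs, and suppose (a) fails. By Proposition 1, each modal formula then differs from $\varphi$ on some countable graph. We construct a countable graph with two nodes that $\varphi$ separates and the network does not.

*Step 1: for each $k$, some countable graph has nodes $a\equiv_k b$ with $\varphi(a)\wedge\neg\varphi(b)$.*

Let $\delta$ be the disjunction of the $k$-patterns of all nodes satisfying $\varphi$ in countable graphs. This is a modal formula, and $\varphi$ implies it on countable graphs. Since the two differ, some node $b$ of a countable graph satisfies $\delta\wedge\neg\varphi$. By the definition of $\delta$, some node $a$ of a countable graph satisfies $\varphi$ and has the same $k$-pattern as $b$.

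Take the disjoint union of these two graphs. By (F2), this preserves modal formulas and the output of the network. Hence it also preserves $\varphi$.

*Step 2: compactness.*

Write

$$D_{\tau,k}(x,y)=\{z\in N_\tau(x):z\equiv_k y\}.$$

Add constants $a,b$ and binary function symbols $f_{\tau,1},f_{\tau,2},\dots$ to the language. Let $T$ say that $E$ is irreflexive (and symmetric, in the undirected case), that $\varphi(a)\wedge\neg\varphi(b)$, that $a\equiv_k b$ for each $k$, and that for each $\tau,k,m$,

$$\forall x,y:\quad |D_{\tau,k}(x,y)|\ge m\ \Longrightarrow\ f_{\tau,1}(x,y),\dots,f_{\tau,m}(x,y)\text{ are distinct members of }D_{\tau,k}(x,y).\tag{4}$$

By (F1), these are first-order sentences.

A finite part of $T$ involves only indices $k\le K$, for some $K$. Take the graph and nodes that Step 1 gives for $K$. For fixed $\tau,x,y$, the sets $D_k=D_{\tau,k}(x,y)$ are nested:

$$D_1\supseteq D_2\supseteq\dots\supseteq D_K.$$

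Choose $f_{\tau,1}(x,y),f_{\tau,2}(x,y),\dots$ in turn, each time taking an unused element of $D_k$ with $k\le K$ as large as possible. If $D_1$ is used up, take any node. If $|D_k|\ge m$, then $D_k$ has an unused element at each of the first $m$ choices, so those choices are distinct and lie in $D_k$. This gives (4) for all $k\le K$.

By Proposition 1, $T$ has a countable model $G$. We work in $G$ from now on.

*Step 3: if $u\equiv v$, then $|N_\tau(u)\cap C|=|N_\tau(v)\cap C|$ for every type $\tau$ and every $\equiv$-class $C$.*

Pick $w\in C$, and let $\chi_k$ be its $k$-pattern. Suppose $|N_\tau(u)\cap C|\ge m$ for an integer $m\ge1$. For every $k$, the formula $\Diamond_\tau^{\ge m}\chi_k$ holds at $u$, hence at $v$. That is, $|D_{\tau,k}(v,w)|\ge m$ for every $k$.

The nodes $f_{\tau,1}(v,w),\dots,f_{\tau,m}(v,w)$ do not depend on $k$. By (4), they are therefore $m$ distinct members of

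$$\bigcap_kD_{\tau,k}(v,w)=N_\tau(v)\cap C.$$

By symmetry, the two cardinalities have the same finite lower bounds. Both are countable, so they are equal.

*Step 4: the features are constant on $\equiv$-classes.*

This holds for $h^{(0)}$ because colors are modal formulas. Suppose it holds for $h^{(i-1)}$. By Step 3, equivalent nodes receive the same multiset of each type in (1), so it holds for $h^{(i)}$.

Since $a\equiv b$, the network has the same output at $a$ and $b$. But $G$ is countable and satisfies $\varphi(a)\wedge\neg\varphi(b)$, which contradicts (c). $\square$

### A.2 PROOF OF THE FINITE COUNTEREXAMPLE (THEOREM 5.1)

**The network.** For a node $x$ of a finite graph, put

$$Z(x)=\{z\in N(x):z\text{ has a red neighbor}\},$$

$$R(x)=\{y\in N(x):y\text{ is red and its type has }i_2=1\}.$$

The first conjunct of (3) says that each $z\in Z(x)$ has exactly one red neighbor $p(z)$. Assume this. The second conjunct then says that $p$ is injective, and the third says that $p(Z(x))\subseteq N(x)$.

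If $y\in N(x)$, any walk $y\to z\to x$ has three distinct nodes, since there are no loops. So $R(x)=p(Z(x))\cap N(x)$ under either convention for paths. Consequently

$$|R(x)|\le|p(Z(x))|\le|Z(x)|.$$

As the sets are finite, equality holds throughout exactly when the second and third conjuncts hold. We have shown

$$\varphi_0(x)\iff\text{no neighbor of }x\text{ has two or more red neighbors, and }|Z(x)|\le|R(x)|.\tag{5}$$

The first layer keeps the bit $r(v)=[\mathrm{Red}](v)$ and computes

$$s_1(v)=\sigma\Big(\sum_{u\in N(v)}r(u)\Big),\qquad s_2(v)=\sigma\Big(\sum_{u\in N(v)}r(u)-1\Big).$$

Thus $s_j(v)$ indicates that $v$ has at least $j$ red neighbors. The second layer computes

$$e_1(x)=\sigma\Big(\sum_{z\in N(x)}s_2(z)\Big),\qquad e_2(x)=\sigma\Big(\sum_{z\in N(x)}s_1(z)-\sum_{\tau:\,i_2=1}\ \sum_{y\in N_\tau(x)}r(y)\Big).$$

Here $e_2(x)=\sigma(|Z(x)|-|R(x)|)$, so these two bits indicate failure of the two conditions in (5). The third layer outputs $\sigma(1-e_1-e_2)$. Since the sets $N_\tau(v)$ partition $N(v)$, every layer has the form (2).

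**The graph.** Let $\psi$ be a modal formula, and choose $n\ge l$ larger than all its grades. Build an undirected graph from a set $Y$ of $n$ red nodes, two hubs $x_1,x_2$, and sets $Z_1,Z_2$ with $|Z_i|=in$. These parts are disjoint, and no other colors are assigned. For $i=1,2$, add the following edges.

- Make $Q_i=\{x_i\}\cup Z_i$ a clique.
- Join $x_i$ to every red node.
- Join each node of $Z_i$ to one red node, so that each red node is used exactly $i$ times.

Every neighbor of a hub has at most one red neighbor. Moreover $Z(x_i)=Z_i$ and $R(x_i)=Y$. By (5), $\varphi_0$ holds at $x_1$ and fails at $x_2$.

Every edge has type $(1,\dots,1)$. Indeed, $|Q_i|\ge l+1$, so any two nodes of $Q_i$ are joined inside $Q_i$ by simple paths of all lengths $1,\dots,l$. Any remaining edge joins a red node $y$ to some $q\in Q_i$. The node $y$ has another neighbor $q'\in Q_i$. Going from $y$ to $q'$ and then to $q$ inside $Q_i$ gives simple paths of all lengths $2,\dots,l$.

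Now split the nodes into three blocks. The table gives the number of neighbors that a node has in each block.

| Node in | $\{x_1,x_2\}$ | $Y$ | $Z_1\cup Z_2$ |
|---|---|---|---|
| $\{x_1,x_2\}$ | $0$ | $n$ | at least $n$ |
| $Y$ | $2$ | $0$ | $3$ |
| $Z_1\cup Z_2$ | $1$ | $1$ | at least $n-1$ |

By induction, every modal formula with grades at most $n-1$ defines a union of blocks. Colors and Boolean connectives are immediate. For $\Diamond_\tau^{\ge m}$, only one type occurs, and the table shows that having at least $m\le n-1$ neighbors in a given union of blocks depends only on a node's own block.

So $\psi$ has the same value at $x_1$ and $x_2$, and is not equivalent to $\varphi_0$. $\square$

### A.3 PROOF OF THE TWO-VARIABLE CASE (THEOREM 5.2)

Modal formulas are captured by the construction in A.1. Conversely, let $\varphi$ be a captured classifier in l-div $FOC_2$, and let $c\ge1$ bound its counting thresholds. Call a graph *padded* if it is the disjoint union of $c+1$ copies of a finite undirected graph.

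We claim that for each subformula $\alpha$ with at most one free variable, there is a $k$ such that $\alpha$ is constant on the $\equiv_k$-classes of every padded graph. We argue by induction. Atoms and Boolean connectives are immediate.

Let $\alpha(x)=\exists^{\ge m}y\,\beta(x,y)$ with $m\le c$. The formula $\beta$ is a Boolean combination of binary atoms and of subformulas with at most one free variable. Choose $k$ that works for all the latter. Types are symmetric in an undirected graph. So, in a given padded graph, the value of $\beta(u,w)$ depends only on the $\equiv_k$-classes of $u$ and $w$ and on the *position* of $w$ relative to $u$, which is one of:

1. $w=u$;
2. $w\in N_\tau(u)$, for a specified $\tau$;
3. $w\notin N(u)\cup\{u\}$.

Choose $k'\ge k$ so that $\psi_1,\dots,\psi_{k'}$ include $\Diamond^{\ge j}_\tau\chi$ for all $j\le c$, all $\tau$ and all $k$-patterns $\chi$. Let $u\equiv_{k'}v$, and let $C$ be an $\equiv_k$-class. In each position, the numbers of members of $C$ relative to $u$ and relative to $v$ are equal or are both at least $c$. In position 1 this holds because $u\equiv_k v$. In position 2 it holds by the choice of $k'$. In position 3 it holds because $C$ meets all $c+1$ copies. Hence $\alpha(u)\iff\alpha(v)$, which proves the claim.

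Take the $k$ that the claim gives for $\varphi$. Suppose $\varphi$ is equivalent to no modal formula on finite undirected graphs. Step 1 of A.1, carried out in this class, gives a graph with nodes $a\equiv_k b$ and $\varphi(a)\wedge\neg\varphi(b)$. Adding $c$ further copies of the graph preserves modal formulas and the output of the network, and therefore preserves $\varphi$. The resulting padded graph contradicts the claim. $\square$
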